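# The Kernel of a Stable ResNet Determines Its Scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stable ResNets are known to have infinite depth limits under uniform and under decreasing scaling. We ask how much of the scaling survives in the limit, and show that it can be read back from the kernel. The possible limits are indexed by the compact subsets of the half-line that contain 0, which arise as limits of the sets of partial sums of the squared scaling factors. For ReLU and its usual smooth variants, the covariance kernel and the Neural Tangent Kernel each determine this set. Hence either kernel converges if and only if the sets of partial sums converge in the Hausdorff metric. The proof locates the layers among the complex singularities of the kernel.

## 1 INTRODUCTION

An infinitely wide network is described at initialization by a covariance kernel (Neal, 1996; Lee et al., 2018), and during lazy training by the Neural Tangent Kernel, or NTK (Jacot et al., 2018). For a standard ResNet, both kernels explode with depth. Hayou et al. (2021) prevent this by multiplying the residual blocks by factors with a bounded sum of squares. They call the result a Stable ResNet, and obtain universal limiting kernels for a uniform scaling and for decreasing scalings.

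Later work has widened the sufficient conditions for convergence. Hayou and Yang (2023) show that width and depth limits commute under uniform scaling, and Muca Cirone et al. (2023) consider partitions with vanishing mesh. Hayou (2023) studies general arrays of factors. He proves convergence for arrays that approach a fixed square summable sequence, and for normalized arrays whose entries vanish uniformly. These results do not describe all limits, give a necessary condition for convergence, or say when two scalings have the same limit.

One might expect the kernel to forget most of the scaling. For ReLU, the output variance depends on the factors only through a single product. On the sphere, the function space of a deep ReLU kernel does not depend on the depth (Bietti and Bach, 2021; Chen and Xu, 2021), and residual connections leave that of the NTK unchanged (Belfer et al., 2024).

We show that the kernel itself forgets only blocks whose factors tend to zero, and even for those it keeps their total weight and position. We attach to a scaling a compact set, its *profile*, and prove that either limiting kernel determines the limiting profile. The profile can be arbitrary, for instance a Cantor set of positive measure. This yields a classification of the infinite depth limits and a necessary and sufficient condition for their existence. It also bears on the question of an optimal scaling, left open by Hayou et al. (2021): every profile is strictly better than all others on some regression problem.

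Fefferman (1994) used complex singularities to recover the weights of a finite network from its output function; see Dahlgren et al. (2026) for identifiability of polynomial ResNets. Chen and Xu (2021) analysed the singularities of finite depth ReLU kernels at correlations $\pm1$. We borrow the complex analytic viewpoint of Fefferman and of Chen and Xu. The new difficulty is that a limiting network need not have a first layer, and the singularities that identify it lie on a curve which is itself unknown. All proofs are in the Appendix.

## 2 SCALING PROFILES

### 2.1 Setup and Notations

For $x\in\mathbb R^d$, $d\ge2$, and factors $\lambda_{l,L}>0$, consider the network
$$y_0=W_0x+B_0,\qquad y_l=y_{l-1}+\lambda_{l,L}\big(W_l\,\phi(y_{l-1})+B_l\big),\quad 1\le l\le L .$$
Weights and biases are independent centred Gaussians, with variances $\sigma_w^2/\text{fan-in}$ and $\sigma_b^2$. The parameters $\sigma_w>0$ and $\sigma_b\ge0$ are fixed throughout. We call the scaling *stable* if $\sup_L\sum_l\lambda_{l,L}^2<\infty$.

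We assume that $\phi$ is Lipschitz, is $C^1$ outside a finite set, and satisfies $\phi'(+\infty)=1$ and $\phi'(-\infty)=0$. This covers ReLU, GELU, SiLU, ELU and softplus.

Inputs range over a compact set $K$, with $0\notin K$ if $\sigma_b=0$. We assume one of the following:

- $K$ has non-empty interior;
- $K=\mathbb S^{d-1}$, $\sigma_b=0$ and $\phi$ is ReLU.

For a kernel $Q$, let $Z$ be a centred Gaussian process with covariance $Q$, and set
$$\Psi(Q)(x,x')=\sigma_b^2+\sigma_w^2\,\mathbb E[\phi(Z_x)\phi(Z_{x'})],\qquad \Psi'(Q)(x,x')=\sigma_w^2\,\mathbb E[\phi'(Z_x)\phi'(Z_{x'})].$$
The infinite width covariance $Q_L$ and NTK $\Theta_L$ are given by $Q_0=\Theta_0=\sigma_b^2+\sigma_w^2\,x\cdot x'/d$ and (Hayou et al., 2021)
$$Q_l=Q_{l-1}+\lambda_{l,L}^2\Psi(Q_{l-1}),\qquad \Theta_l=\Theta_{l-1}+\lambda_{l,L}^2\big(\Psi(Q_{l-1})+\Psi'(Q_{l-1})\,\Theta_{l-1}\big).\tag{1}$$

**Definition 1 (Profile).** A profile is a compact set $S\subset[0,\infty)$ containing $0$. Its *gaps* are the bounded components of $\mathbb R\setminus S$. The profile of the network of depth $L$ is
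$$S_L=\Big\{\textstyle\sum_{k\le l}\lambda_{k,L}^2:\ 0\le l\le L\Big\}.$$
Profiles are compared in the Hausdorff metric.

A gap of length $\lambda^2$ stands for a block with factor $\lambda$. The uniform scaling $\lambda_{l,L}=L^{-1/2}$ gives $S_L\to[0,1]$. A decreasing scaling gives an increasing sequence together with its limit. Reversing the order of its blocks gives the mirror image, which has no first gap.

### 2.2 Continuous formulation

Let $\lfloor s\rfloor=\max\{r\in S:r\le s\}$, and consider
$$q_t=Q_0+\int_0^t\Psi(q_{\lfloor s\rfloor})\,ds,\qquad \theta_t=Q_0+\int_0^t\big(\Psi(q_{\lfloor s\rfloor})+\Psi'(q_{\lfloor s\rfloor})\,\theta_{\lfloor s\rfloor}\big)\,ds.\tag{2}$$
We write $Q_S=q_{\max S}$ and $\Theta_S=\theta_{\max S}$. For $S=S_L$, this is the recursion (1).

**Proposition 1 (Kernels of a profile).** *For every profile $S$, system (2) has a unique solution. The maps $S\mapsto Q_S$ and $S\mapsto\Theta_S$ are continuous for the uniform norm on $K^2$.*

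System (2) is a dynamic equation on the time scale $S$ (Hilger, 1990), and continuity in the time scale is a known phenomenon (Garay et al., 2004). Our contribution concerns the inverse maps.

## 3 COVARIANCE KERNEL

**Theorem 1 (Rigidity of the covariance).** *Let $S,\tilde S$ be profiles. If $Q_S=\gamma\,Q_{\tilde S}$ on $K^2$ for some $\gamma>0$, then $S=\tilde S$.*

In particular, no decreasing scaling has the limit of a uniform one, and exchanging two unequal factors always changes the kernel. The nonlinearity is essential: for $\phi(x)=x$ and $\sigma_b=0$, we have $Q_L=Q_0\prod_l(1+\sigma_w^2\lambda_{l,L}^2)$.

The proof (Appendices A2 to A4) first reduces to ReLU without bias, where the kernel is a function of the input correlation $z$. If the network has a first block, its factor appears in the expansion at $z=-1$, and the block can be removed. This suffices to compare two finite or decreasing scalings.

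For a general profile we let $z$ be complex. For each small depth $t$, there is a complex input correlation that the network drives to $-1$ exactly at depth $t$. These points form a Lipschitz curve. The kernel is singular on this curve precisely at the depths in the boundary of the profile, and the strength of the singularity tells whether a gap starts there. A contraction argument shows that these data determine an initial segment of the profile.

## 4 NEURAL TANGENT KERNEL

**Theorem 2 (Rigidity of the NTK).** *Let $S,\tilde S$ be profiles. If $\Theta_S=\gamma\,\Theta_{\tilde S}$ on $K^2$ for some $\gamma>0$, then $S=\tilde S$.*

The NTK solves the same linear equation as the $z$-derivative of the covariance, up to a source term, so the analysis of singularities applies to both. However, the NTK is not a composition of maps, and blocks cannot simply be removed from it. In Appendix A5 we identify a first block by continuing the kernel far into the upper half-plane. We then show that a common initial segment reduces the problem to the covariance.

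## 5 INFINITE DEPTH LIMITS

Let $\hat Q_{L,n}(x,x')=y_L(x)\cdot y_L(x')/n$ be the empirical covariance of the network of width $n$.

**Theorem 3 (Classification of the limits).** *For a stable scaling, the following are equivalent.*

1. *$S_L$ converges in the Hausdorff metric.*
2. *$Q_L$ converges pointwise on $K^2$.*
3. *$\Theta_L$ converges pointwise on $K^2$.*
4. *For all $x,x'\in K$, $\hat Q_{L,n}(x,x')$ converges in probability to a constant as $\min(n,L)\to\infty$.*

*If $S_L\to S$, then $Q_L\to Q_S$ and $\Theta_L\to\Theta_S$ uniformly. Every profile occurs as such a limit.*

For example, the limit is that of the uniform scaling if and only if $\sum_l\lambda_{l,L}^2\to1$ and $\max_l\lambda_{l,L}\to0$. Stability alone does not give a limit: take a decreasing scaling for even $L$ and reverse its blocks for odd $L$.

**Corollary 1 (The space of limits).** *The limiting covariance kernels of the scalings with $\sum_l\lambda_{l,L}^2\to1$ form, in the uniform norm, a space homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$. The same holds for the limiting NTKs.*

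None of these kernels is redundant for inference. Draw a target $g\sim\mathcal{GP}(0,Q_S)$. Draw $N\ge1$ training inputs and a test input independently from a law with support $K$. Observe $g$ at the training inputs with independent Gaussian noise of variance $\sigma^2>0$.

**Corollary 2 (No scaling is redundant).** *On this problem, kernel ridge regression with any $Q_{\tilde S}$, $\tilde S\ne S$, and any positive ridge has strictly larger expected squared error than with $Q_S$ and ridge $\sigma^2$.*

## 6 AN INSTABILITY RESULT

By compactness, the profile depends continuously on the kernel when $\max S$ is bounded. The next result shows that this dependence is not Hölder continuous.

**Proposition 2 (Exponential instability).** *Take ReLU, $\sigma_b=0$ and $K=\mathbb S^{d-1}$. For even $L$, consider $L/2$ blocks with $\lambda^2=\frac2{3L}$ and $L/2$ blocks with $\lambda^2=\frac4{3L}$. There is $c>0$ such that, for all large $L$, two orderings of these blocks have profiles $S,\tilde S$ at distance $\frac2{3L}$ and*
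$$\|Q_S-Q_{\tilde S}\|_\infty+\|\Theta_S-\Theta_{\tilde S}\|_\infty\le e^{-cL^{1/3}}.$$

The proof is a counting argument of the kind introduced for inverse problems by Mandache (2001).

## 7 CONCLUSION

The infinite depth limits of Stable ResNets are in one-to-one correspondence with profiles, through either of their two kernels. Uniform and decreasing scalings are special members of an infinite dimensional family, and the best member depends on the task. We leave open the optimal modulus of continuity of the inverse map, and the case of bounded activations such as tanh, to which our reduction does not apply.

# Appendix

## A0 Mathematical preliminaries

Let $V\subset\mathbb R$ be compact with minimum $t_0$, and define $\lfloor s\rfloor=\lfloor s\rfloor_V$ as before. We say that $t$ *starts a gap* if it is the left endpoint of a gap of $V$. The boundary of $V$ in $\mathbb R$ is $\partial V$, and $\mathbb H$ is the open upper half-plane. We use three elementary facts.

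**(P1)** If $V_n\to V$, all with minimum $t_0$, then $\lfloor s\rfloor_{V_n}\to\lfloor s\rfloor_V$ for all but countably many $s>t_0$. Indeed, every limit point lies between $\sup\{r\in V:r<s\}$ and $\lfloor s\rfloor_V$, and these agree unless $s$ is the right endpoint of a gap.

**(P2)** If $g\ge0$ is bounded and $g(t)\le a+b\int_{t_0}^tg(\lfloor s\rfloor)ds$, then $g(t)\le ae^{b(t-t_0)}$. This is Gronwall's lemma for the running supremum of $g$.

**(P3)** For Lipschitz $G$, the equation $Y_t=Y_{t_0}+\int_{t_0}^tG(\lfloor s\rfloor,Y_{\lfloor s\rfloor})ds$ has a unique solution, by Picard iteration. By (P1) and (P2), it is the limit of the solutions for finite subsets $V_n\to V$, locally uniformly in $Y_{t_0}$. The latter are finite compositions. Hence, if $G$ is holomorphic in $Y$ near the compact set $\{(t,Y_t):t\in V\}$, the solution is holomorphic in its initial value, and the equation can be differentiated. A cutoff shows that $G$ need only be defined near this compact set.

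## A1 Proof of Proposition 1

Fix $x,x'$. The unknowns in (2) are $\theta_t(x,x')$ and the $2\times2$ Gram matrix $\Sigma_t$ of $q_t$ at $x,x'$. On non-negative definite matrices with positive diagonal, $\Psi$ and $\Psi'$ are continuous, by dominated convergence. Moreover $\Psi'$ is bounded, and $\Psi$ is non-negative definite with linear growth. In particular $\Sigma_t\succeq\Sigma_0$.

The system is triangular. Each diagonal entry of $\Sigma_t$ solves a closed equation, locally Lipschitz on $(0,\infty)$. Given the diagonal, the equation for $\Sigma_{12}$ is Lipschitz, since Gaussian integration by parts gives $\partial\Psi_{12}/\partial\Sigma_{12}=\Psi'_{12}$. Given $\Sigma$, the equation for $\theta$ is linear. Uniqueness follows from (P2).

Solutions exist for finite profiles. Take solutions for profiles $S_n\to S$, with convergent initial values. On bounded time intervals they are uniformly bounded, by (P2), and hence uniformly Lipschitz. By (P1) and dominated convergence, every subsequential limit solves (2) for $S$. Choosing $S_n$ finite proves existence. Uniqueness then gives joint continuity in the profile, the initial value and $t$. The initial values range over a compact set, so the convergence is uniform on $K^2$. ∎

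## A2 Reduction to one complex variable

Let
$$F(z)=\frac z2+\frac{z\arcsin z+\sqrt{1-z^2}}\pi,\qquad F'(z)=\frac12+\frac{\arcsin z}\pi,\qquad F''(z)=\frac1{\pi\sqrt{1-z^2}},$$
with principal branches on the plane slit along $(-\infty,-1]$ and $[1,\infty)$. We record the following properties.

- $F(-1)=F'(-1)=0$ and $F(1)=F'(1)=1$.
- The Taylor coefficients of $F$ are non-negative, so $|F|,|F'|\le1$ on the unit disc.
- $\operatorname{Re}F'\ge0$ everywhere.
- $F$ and $F'$ extend continuously to $\overline{\mathbb H}$. There $\operatorname{Im}F'\ge0$, with equality only on $[-1,1]$.

A *grid* is a compact set $V$ with minimum $1$; we write $T=\max V$. Let $\chi\in\{0,1\}$, and let $\xi$ be holomorphic near $-1$ with $\xi(-1)\ne0$. Consider
$$u_t=z+\int_1^tF\Big(\frac{u_r}r\Big)ds,\qquad X_t=\xi(z)+\int_1^t\Big[F'\Big(\frac{u_r}r\Big)\frac{X_r}r+\chi F\Big(\frac{u_r}r\Big)\Big]ds,\qquad r=\lfloor s\rfloor.\tag{A1}$$
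Primes on $u_t$ and $X_t$ denote derivatives in $z$. For $(\xi,\chi)=(1,0)$ we have $X_t=u_t'$. For $(\xi,\chi)=(z,1)$ we write $X_t=\theta_t$. Objects attached to a second grid $\tilde V$ carry a tilde.

**Lemma A1 (Reduction).** *There is an injective map $S\mapsto V$ from profiles to grids with the following properties. If $Q_S=\gamma Q_{\tilde S}$ on $K^2$, then $u_T=\gamma\tilde u_{\tilde T}$ on $(-1,1)$. If $\Theta_S=\gamma\Theta_{\tilde S}$ on $K^2$, then $\theta_T=\gamma\tilde\theta_{\tilde T}$ on $(-1,1)$.*

*Proof.* For $\|x\|=\|x'\|$, both kernels are functions of the initial values $u=Q_0(x,x')$ and $v=Q_0(x,x)$. System (2) defines these functions on the whole cone $\{|u|<v\}$. Trajectories stay in this cone because $\Sigma_t\succeq\Sigma_0$. Written as integrals against the Gaussian density, $\Psi$ and $\Psi'$ extend holomorphically to a complex neighbourhood of the cone. By (P3), both kernels are real analytic on it.

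If $K$ has non-empty interior, its pairs of equal norm cover an open subset of the cone, since $d\ge2$. The assumed identity then holds on the whole cone. Take $(u,v)=R^2(z,1)$ and divide the solution by $R^2$. The result solves (2) with initial values $(z,1)$, bias $\sigma_b/R$ and activation $\phi(R\,\cdot)/R$. As $R\to\infty$, the corresponding $\Psi,\Psi'$ converge locally uniformly to those of ReLU without bias. The compactness argument of Appendix A1 shows that the solutions converge too. So the identity holds for ReLU without bias, at all initial values $(z,1)$ with $|z|<1$. If $K$ is the sphere, this follows directly by homogeneity.

In that case $\Psi=\frac{\sigma_w^2}2vF(u/v)$ and $\Psi'=\frac{\sigma_w^2}2F'(u/v)$ (Cho and Saul, 2009). The variance $v_t=1+\frac{\sigma_w^2}2\int_0^tv_{\lfloor s\rfloor}ds$ is increasing and bi-Lipschitz. Put $V=\{v_t:t\in S\}$. Taking $v_t$ as the new time turns (2) into (A1). Finally, $V$ determines $S$, because $\frac{\sigma_w^2}2t=\int_1^{v_t}ds/\lfloor s\rfloor_V$. ∎

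For complex $|z|<1$ we have $|u_t|\le|z|+t-1<t$. Thus (A1) has a holomorphic solution on the unit disc, wherever $\xi$ is defined. Restarting it at $\tau\in V$ gives
$$u_T=H_\tau(u_\tau),\qquad X_T=H_\tau'(u_\tau)\,X_\tau+\chi\,J_\tau(u_\tau),\tag{A2}$$
where $H_\tau,J_\tau$ are holomorphic on $\{|u|<\tau\}$ and depend only on $V\cap[\tau,T]$. We have $|H_\tau'|\ge1$, since for a finite grid $H'_\tau$ is a product of factors with real part at least $1$.

System (A1) is also scale invariant. The pair $(u_{\tau t}/\tau,X_{\tau t}/\tau)$ solves it, with new initial values, for the grid
$$V^\tau=\tau^{-1}\big(V\cap[\tau,T]\big).$$

## A3 Singularities of the kernels

### A3.1 Grids with a first gap

Suppose that $(1,1+\alpha)$ is a gap. Then
$$u_{1+\alpha}=z+\alpha F(z),\qquad X_{1+\alpha}=\xi+\alpha(F'\xi+\chi F).$$
The value $u_{1+\alpha}(-1)=-1$ is interior to the disc of radius $1+\alpha$. So (A2) continues $X_T$ to the points of $\mathbb H$ near $-1$, and
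$$X_T'(z)=\alpha\,H_{1+\alpha}'(u_{1+\alpha})\,\xi(z)\,F''(z)+O(1)\qquad(z\to-1).\tag{A3}$$
In particular, $\sqrt\eta\,|X_T'(-1+i\eta)|$ has a positive limit as $\eta\downarrow0$.

### A3.2 Grids without a first gap

Suppose now that $1$ is not isolated in $V$. Fix $\tau=1+\varepsilon\in V$ with $\varepsilon>0$ small. Constants in $O(\varepsilon)$ and $O(\varepsilon^2)$ depend only on $\xi$, and these terms may be complex. We use the variables
$$w=z+1,\qquad w_t=u_t+t,\qquad \omega_t=w_t/t,$$
and regard $X_t$ as a function of $w$.

We have $F(\omega-1)=\omega^{3/2}h(\omega)$, with $h$ holomorphic on $\{|\omega|<2\}$. Let $E(\omega)$ be the branch of this function on
$$\Lambda=\{0<|\omega|<1,\ -\pi/4<\arg\omega<5\pi/4\}.$$
On $\Lambda$, the derivative $E'$ is bounded, $E$ is Lipschitz, and $|E''(\omega)|\asymp|\omega|^{-1/2}$. Extend $E$ to a bounded Lipschitz function on $\mathbb C$; necessarily $E(0)=0$. Then
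$$w_t=w+\int_1^t\big(1+E(\omega_{\lfloor s\rfloor})\big)ds,\qquad 1\le t\le\tau,$$
has a unique solution for every $w$. For $|w|,|\hat w|\le2\varepsilon$ we have $\omega_t=O(\varepsilon)$, and (P2) gives
$$w_t(w)-w_s(w)=(t-s)(1+O(\varepsilon)),\qquad w_t(w)-w_t(\hat w)=(w-\hat w)(1+O(\varepsilon)).$$
Thus $w\mapsto w-w_t(w)$ is a contraction of the closed disc of radius $2\varepsilon$ into itself. So $w_t$ has a unique zero $\zeta_t$ in this disc, with $\zeta_1=0$, and
$$w_t(w)=(w-\zeta_t)(1+O(\varepsilon)),\qquad \zeta_s-\zeta_t=(t-s)(1+O(\varepsilon)).\tag{A4}$$

For small $\varepsilon$, the curve $\{\zeta_t\}$ together with $[0,\infty)$ is the graph of a $\frac1{20}$-Lipschitz function $\psi$. Fix $0<\rho\le\varepsilon/4$ and put
$$D=\{|\operatorname{Re}w|<\rho,\ |\operatorname{Im}w|<\rho\},\qquad \Omega=\{w\in D:\operatorname{Im}w>\psi(\operatorname{Re}w)\}.$$
On $D$ we have $w_\tau=w+\varepsilon+O(\varepsilon^2)$, and hence $|u_\tau|\le1+\varepsilon/2<\tau$.

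Let $U$ be the open set of those $w\in D$ for which $\omega_t\in\Lambda$ for all $t\in V\cap[1,\tau]$. On $U$ we solve (A1) up to time $\tau$ with the branch $E$, and then apply (A2). By (P3), this defines a holomorphic function $X_T$ on $U$. For $t\le\tau$ we have $w_t'=1+O(\varepsilon)$ and $X_t=\xi(-1)(1+O(\varepsilon))$.

By (A4), if $w\in\Omega\cup(0,\rho)$ then $\omega_t\in\Lambda$ for every $t\in[1,\tau]$. So $U$ contains $\Omega\cup(0,\rho)$. Near $(0,\rho)$, the new function is the original $X_T$.

Call a time $t$ with $\zeta_t\in D$ *regular* if some function holomorphic near $\zeta_t$ agrees with $X_T$ at $\zeta_t+i\eta$ for all small $\eta>0$. Otherwise call it *singular*. Such a function agrees with $X_T$ on the part of $\Omega$ in a small square around $\zeta_t$, which is connected. Hence the regular times form a relatively open set.

**Lemma A2 (Start of a gap).** *Let $\zeta_t\in D$. As $\eta\downarrow0$, the quantity $\sqrt\eta\,|X_T'(\zeta_t+i\eta)|$ stays bounded away from $0$ if $t$ starts a gap, and tends to $0$ otherwise.*

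*Proof.* Differentiating (A1) gives
$$X_s'=\xi'+\int_1^s\Big[E''(\omega_r)\frac{w_r'X_r}{r^2}+E'(\omega_r)\frac{X_r'+\chi w_r'}r\Big]dp,\qquad r=\lfloor p\rfloor.$$
At $w=\zeta_t+i\eta$, (A4) gives $|\omega_r|\asymp\eta+|r-t|$. So $\sqrt\eta\,|E''(\omega_r)|$ is uniformly bounded, tends to $0$ for $r\ne t$, and is of order $1$ for $r=t$. Put $Y_s=\sqrt\eta\,X_s'$. By dominated convergence, uniformly in $s\le\tau$,
$$Y_s=G_s+\int_1^sE'(\omega_r)\frac{Y_r}r\,dp+o(1),\qquad G_s=\operatorname{Leb}\{p\le s:\lfloor p\rfloor=t\}\cdot\sqrt\eta\,E''(\omega_t)\frac{w_t'X_t}{t^2}.$$
Here $|G_s|\le|G_\tau|\asymp\ell$, where $\ell$ is the length of the gap starting at $t$, or $0$ if there is none. By (P2), $Y_\tau=G_\tau(1+O(\varepsilon))+o(1)$. Finally, (A2) shows that $X_T'-H_\tau'(u_\tau)X_\tau'$ is bounded, while $|H_\tau'(u_\tau)|$ is bounded and at least $1$. ∎

For $1\le a<b\le\tau$, define the convex open set
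$$\Diamond_{a,b}=\{w:\ |\arg(\zeta_a-w)|<\pi/8,\ |\arg(w-\zeta_b)|<\pi/8\}.$$
By (A4), it contains $\zeta_t$ for $a<t<b$.

**Lemma A3 (Crossing the curve).** *Suppose that $(a,b)$ is a gap or that $[a,b]\subset V$. Then some holomorphic function on $D\cap\Diamond_{a,b}$ agrees with $X_T$ on $\Omega\cap\Diamond_{a,b}$.*

*Proof.* Let $W=\{|w|<2\varepsilon:|\arg(\zeta_a-w)|<\pi/8\}$. This set is convex and contains $\zeta_b$. For $w\in W$ and $r\le a$, (A4) gives $|\arg(-\omega_r)|<\pi/4$, so $\omega_r\in\Lambda$. Hence $\omega_a$ and $X_a$ are holomorphic on $W$. Likewise, $|\arg\omega_r|<\pi/4$ for $w\in D\cap\Diamond_{a,b}$ and $r\ge b$. If $(a,b)$ is a gap, this shows that $D\cap\Diamond_{a,b}\subset U$, and we are done.

Let $[a,b]\subset V$. Put $e(\omega)=1-\omega+E(\omega)$ and $\kappa_t=X_t/t$. Along a trajectory that stays in $\Lambda$, system (A1) reads, on $[a,b]$,
$$t\,\dot\omega_t=e(\omega_t),\qquad t\,\dot\kappa_t=e'(\omega_t)\kappa_t+\chi E(\omega_t).$$
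For small $\omega\in\Lambda$, let $A(\omega)=\int_0^\omega 1/e$ and $B(\omega)=\chi\int_0^\omega E/e^2$. Then $A(\omega_t)-\log t$ and $\kappa_t/e(\omega_t)-B(\omega_t)$ are constant in $t$. Therefore
$$A(\omega_b)=P,\qquad X_b=b\,e(\omega_b)\big(R+B(\omega_b)\big),\tag{A5}$$
where
$$P=A(\omega_a)+\log\frac ba,\qquad R=\frac{\kappa_a}{e(\omega_a)}-B(\omega_a).$$
The functions $P$ and $R$ are holomorphic on all of $W$, and $P'=1+O(\varepsilon)$. Applying (A5) at $\zeta_b+i\eta$ and letting $\eta\downarrow0$ gives $P(\zeta_b)=0$. By convexity, $P(w)=(w-\zeta_b)(1+O(\varepsilon))$ on $W$.

On the convex sector $\{|\arg\omega|<\pi/4,\ 0<|\omega|<20\varepsilon\}$ we have $A'=1+O(\varepsilon)$, so $A$ is injective there. Its image contains every $p$ with $|\arg p|<\pi/6$ and $0<|p|<10\varepsilon$, by Rouché's theorem on the disc $|\omega-p|\le|p|/5$. Hence $\hat\omega_b=A^{-1}(P)$ is holomorphic on $D\cap\Diamond_{a,b}$, and equals $(w-\zeta_b)(1+O(\varepsilon))$.

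Restart the system at time $b$ from $\hat\omega_b$, with the value of $X_b$ given by (A5). The new trajectory stays in $\{|\arg\omega|<\pi/4\}$ and ends at $\hat w_\tau=w+\varepsilon+O(\varepsilon^2)$. So (P3) and (A2) give a holomorphic function on $D\cap\Diamond_{a,b}$. For $w\in\Omega\cap\Diamond_{a,b}$, the true $\omega_b$ lies in the sector and satisfies (A5). It therefore equals $\hat\omega_b$, and the two functions agree. ∎

**Lemma A4 (Start of an interval).** *Let $\zeta_a\in D$, where $a=1$ or $a$ is the right endpoint of a gap. Suppose that $[a,b]\subset V$ for some $b\in(a,\tau]$. As $\eta\downarrow0$, $X_T'(\zeta_a+i\eta)$ is bounded and $X_T''(\zeta_a+i\eta)$ is unbounded.*

*Proof.* The functions $\omega_a$ and $\kappa_a$ involve $E$ only at grid times $r<a$. These are bounded away from $a$ and satisfy $\omega_r(\zeta_a)\in\Lambda$. So $\omega_a$ and $\kappa_a$ are holomorphic near $\zeta_a$. At that point $\omega_a=0$, $\omega_a'\ne0$ and $\kappa_a\ne0$.

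Along the vertical ray, $P\to\log(b/a)$ and $\omega_b=A^{-1}(P)\to(b-a)(1+O(\varepsilon))$. So $u_b=b(\omega_b-1)$ tends to an interior point of the disc of radius $b$. By (A5), and (A2) at time $b$,
$$X_T=\mathcal A(P)\,R+\mathcal B(P).$$
Here $\mathcal A,\mathcal B$ are holomorphic near $\log(b/a)$, and $\mathcal A=b\,e(\omega_b)H_b'(u_b)$ does not vanish there.

Since $E'$ is bounded, $A$ and $B$ have bounded first and second derivatives near $0$. Thus $P',P'',R,R'$ are bounded, while $R''$ differs by a bounded term from
$$-\kappa_a\,(\omega_a')^2\,E''(\omega_a)/e(\omega_a)^2,$$
which is unbounded. ∎

**Proposition A1 (The singular set).** *A time $t$ with $\zeta_t\in D$ is singular if and only if $t\in\partial V$.*

*Proof.* If $t\notin\partial V$, it lies inside a gap or inside an interval of $V$, and Lemma A3 shows that it is regular.

Let $t\in\partial V$. If $t$ is in the closure of the set of times that start a gap, it is singular, by Lemma A2 and openness of the regular set. Otherwise no gap starts near $t$, so $[t,b]\subset V$ for some $b>t$. Since $t\in\partial V$, points outside $V$ accumulate at $t$ from the left. Either $t=1$, or those close to $t$ lie in a single gap, which ends at $t$. Lemma A4 applies in both cases. ∎

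Since $1\in\partial V$, Proposition A1 and (A3) give the following statement for all grids.

**Corollary A1.** *If $V\ne\{1\}$, then $X_T$ has no holomorphic extension to a neighbourhood of $z=-1$.*

## A4 Proof of Theorem 1

**Proposition A2 (Local uniqueness).** *Let $V,\tilde V\ne\{1\}$ be grids such that $X_T=\gamma\tilde X_{\tilde T}$ on a real interval with left endpoint $-1$, where $\gamma>0$. Then either both grids have a first gap, or there is $t_*>1$ in $V\cap\tilde V$ with $V\cap[1,t_*]=\tilde V\cap[1,t_*]$.*

*Proof.* The identity continues analytically to $z=-1+i\eta$ for small $\eta>0$. By (A3), and Lemma A2 at $t=1$, the point $1$ is isolated in both grids or in neither. Assume the latter. Apply Section A3.2 to both grids with a common $\rho$, and let $\varepsilon$ now denote the larger of the two window lengths. The set $\Omega\cap\tilde\Omega$ is connected and borders $(0,\rho)$, so $X_T=\gamma\tilde X_{\tilde T}$ on it.

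*Step 1: a singular point of one grid is not above the other curve.* Let $t\in\partial V$ and $\zeta_t=x+i\psi(x)\in D$. If $\psi(x)>\tilde\psi(x)$, then $\zeta_t\in\tilde\Omega$, which makes $t$ regular. This contradicts Proposition A1. So $\psi\le\tilde\psi$ at the abscissae of the singular points of $V$. Symmetrically, $\tilde\psi\le\psi$ at those of $\tilde V$.

*Step 2: it is not below the other curve either.* Suppose in addition that $x\ge-\rho/2$ and $\psi(x)<\tilde\psi(x)$. Write $x=\operatorname{Re}\tilde\zeta_s$. By Step 1, $s\notin\partial\tilde V$. Let $(a,b)$ be the component of $(1,\tilde\tau)\setminus\partial\tilde V$ containing $s$. It is either a gap of $\tilde V$ or contained in $\tilde V$. Let $x_a>x>x_b$ be the real parts of $\tilde\zeta_a$ and $\tilde\zeta_b$.

Step 1 gives $\psi(x_a)\ge\tilde\psi(x_a)$. Together with $\psi(x)<\tilde\psi(x)$ and the Lipschitz bounds, this yields
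$$|\psi(x)-\tilde\psi(x_a)|\le(x_a-x)/20 .$$
If $\tilde\zeta_b\in D$, the same argument applies at $b$. If not, then $x_b\le-\rho$, and
$$|\psi(x)-\tilde\psi(x_b)|\le(|x|+|x_b|)/20\le3(x-x_b)/20 .$$
Since $3/20<\tan(\pi/8)$, we get $\zeta_t\in D\cap\tilde\Diamond_{a,b}$. This convex set also contains $\tilde\zeta_s$.

By Lemma A3, $\gamma\tilde X_{\tilde T}$ extends holomorphically to this set. The extension equals $X_T$ just above $\tilde\zeta_s$, hence on the whole vertical segment down to $\zeta_t$. So $t$ is regular, a contradiction.

*Step 3: matching the grids.* Let $I=\{t\in\partial V\cap[1,\tau]:\operatorname{Re}\zeta_t\ge-\rho/2\}$, and define $\tilde I$ likewise. For $t\in I$, Steps 1 and 2 show that $\zeta_t$ lies on both curves. The two functions are proportional on the vertical ray above it. By Proposition A1 and symmetry, there is an increasing bijection $\iota:I\to\tilde I$ with
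$$\zeta_t=\tilde\zeta_{\iota(t)}.$$
It is bi-Lipschitz by (A4). By Lemma A2, $t$ starts a gap of $V$ if and only if $\iota(t)$ starts a gap of $\tilde V$.

If $I=\{1\}$, both grids contain an interval starting at $1$, and we are done. Otherwise let $t_*=\max I$, and extend $\iota$ affinely on the components of $[1,t_*]\setminus I$. Each component is a gap or lies in $V$, according to whether its left endpoint starts a gap. Hence $\iota$ maps $V\cap[1,t_*]$ onto $\tilde V\cap[1,\iota(t_*)]$, and $\lfloor\iota(s)\rfloor_{\tilde V}=\iota(\lfloor s\rfloor_V)$.

*Step 4: the matching is the identity.* Let $m=\sup|\iota(s)-s|$. This supremum is attained at some $t\in I$. Run both systems from $w=\zeta_t=\tilde\zeta_{\iota(t)}$, using the Lipschitz extension of $E$. Put $\hat u_s=\tilde u_{\iota(s)}$ and $\hat\omega_s=\tilde\omega_{\iota(s)}=1+\hat u_s/\iota(s)$. A change of variables gives
$$u_s-\hat u_s=\int_1^s\big(E(\omega_{\lfloor p\rfloor})-E(\hat\omega_{\lfloor p\rfloor})\big)dp+\int_1^sE(\hat\omega_{\lfloor p\rfloor})\,d\big(p-\iota(p)\big).$$
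The first integral is at most $C\varepsilon(\sup|u-\hat u|+m)$ in modulus, with $C$ an absolute constant. The integrand of the second has supremum and total variation $O(\varepsilon)$. Integration by parts bounds that integral by $C\varepsilon m$. Thus $\sup|u-\hat u|\le4C\varepsilon m$ for small $\varepsilon$.

By the choice of $w$, we have $u_t=-t$ and $\hat u_t=-\iota(t)$. Hence $m\le4C\varepsilon m$. For small $\varepsilon$ this forces $m=0$. ∎

**Proposition A3 (Global uniqueness).** *If $u_T'=\gamma\,\tilde u_{\tilde T}'$ on $(-1,1)$ for some $\gamma>0$, then $V=\tilde V$.*

*Proof.* Both grids are closed, so there is a largest $\tau\in V\cap\tilde V$ with $V\cap[1,\tau]=\tilde V\cap[1,\tau]$. The function $u_\tau$ is common to both, and $u_\tau'\ge1$ on $(-1,1)$. By (A2), $H_\tau'=\gamma\tilde H_\tau'$ on an interval, hence on the whole disc. By scale invariance, $V^\tau$ and $\tilde V^\tau$ satisfy the hypothesis of the proposition. We may therefore assume that $\tau=1$.

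If one grid is $\{1\}$, so is the other, by Corollary A1. Otherwise, Proposition A2 and the maximality of $\tau$ show that both have a first gap, of lengths $\alpha$ and $\tilde\alpha$. By (A2) and (A3),
$$\lim_{z\downarrow-1}\frac{u_T''(z)}{u_T'(z)\,F''(z)}=\alpha .$$
So $\alpha=\tilde\alpha$, which contradicts maximality. ∎

Theorem 1 follows from Lemma A1 and Proposition A3. ∎

## A5 Proof of Theorem 2

We first locate the complex input correlation that a single block sends to $-1$.

**Lemma A5.** *For each $\beta>0$, there is a unique $z_\beta\in\mathbb H$ with $z_\beta+\beta F(z_\beta)=-(1+\beta)$. It depends continuously on $\beta$, and*
$$|z_\beta+1|\le\beta,\qquad |F(z_\beta)|<1,\qquad \operatorname{Re}\big(z_\beta F'(z_\beta)\big)<1 .$$

*Proof.* For $\omega\in\overline{\mathbb H}$, let $M(\omega)=\int_0^1F'(s\omega-1)\,ds$, so that $F(\omega-1)=\omega M(\omega)$. With $z=\omega-1$, the equation becomes
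$$\omega=-\frac\beta{1+\beta M(\omega)} .$$
Both $\operatorname{Re}M$ and $\operatorname{Im}M$ are non-negative. So the right side maps the closed upper half-disc of radius $\beta$ continuously into itself, and has negative real part. Brouwer's theorem gives a fixed point. There $\operatorname{Re}\omega<0$, so $\operatorname{Im}M>0$, and hence $\operatorname{Im}\omega>0$.

The derivative of $z+\beta F(z)$ has real part at least $1$ on the convex set $\mathbb H$. This gives uniqueness, and the implicit function theorem gives continuity. Next, $F(z_\beta)=-\beta M/(1+\beta M)$ has modulus less than $1$. Finally, $zF'(z)=F(z)-\sqrt{1-z^2}/\pi$, and the square root has positive real part on $\mathbb H$. ∎

**Lemma A6 (The first block).** *Suppose that $\theta_T=\gamma\tilde\theta_{\tilde T}$ on $(-1,1)$, and that the grids have first gaps of lengths $\alpha$ and $\tilde\alpha$. Then $\alpha=\tilde\alpha$.*

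*Proof.* Suppose that $\alpha<\tilde\alpha$. Formula (A2) defines $\theta_T$ holomorphically on
$$O_\alpha=\{z\in\mathbb H:|z+\alpha F(z)|<1+\alpha\},$$
and $\tilde\theta_{\tilde T}$ on $O_{\tilde\alpha}$. The set $O_\alpha$ contains the upper half of the unit disc and all points of $\mathbb H$ near $-1$. It also contains the path $\{z_\beta:0<\beta<\alpha\}$, because by Lemma A5
$$|z_\beta+\alpha F(z_\beta)|=|-(1+\beta)+(\alpha-\beta)F(z_\beta)|<1+\alpha .$$
The same holds with $\tilde\alpha$ in place of $\alpha$. So the identity $\theta_T=\gamma\tilde\theta_{\tilde T}$ continues along this path, and $\tilde\theta_{\tilde T}$ is holomorphic near its endpoint $z_\alpha$.

Near $z_\alpha$, use the holomorphic coordinate $c=(z+\alpha F(z))/(1+\alpha)$, which equals $-1$ at $z_\alpha$. Put $\xi(c)=\theta_{1+\alpha}(z)/(1+\alpha)$. Since $\theta_{1+\alpha}=z+\alpha F+\alpha zF'$, the function $\xi$ is holomorphic near $-1$. By Lemma A5,
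$$(1+\alpha)\operatorname{Re}\xi(-1)=-(1+\alpha)+\alpha\operatorname{Re}\big(z_\alpha F'(z_\alpha)\big)<-1,$$
so $\xi(-1)\ne0$.

For $|c|<1$ near $-1$, the function $\theta_T/(1+\alpha)$ is the final value of $X$ for the grid $V^{1+\alpha}$ and the data $(\xi,1)$. We have just extended it holomorphically across $c=-1$. By Corollary A1, $V=\{1,1+\alpha\}$.

Then $\theta_T$ is holomorphic on all of $\mathbb H$. The same argument at $z_{\tilde\alpha}$, with the roles exchanged, gives $\tilde V=\{1,1+\tilde\alpha\}$. Evaluating both functions at $z=-1$ gives $\gamma=1$. Evaluating at $z=1$ gives $1+2\alpha=1+2\tilde\alpha$, a contradiction. ∎

*Proof of Theorem 2.* By Lemma A1, $\theta_T=\gamma\tilde\theta_{\tilde T}$ on $(-1,1)$. If one grid is $\{1\}$, so is the other, by Corollary A1. Otherwise, Proposition A2 and Lemma A6 give $\tau>1$ in $V\cap\tilde V$ such that the grids agree on $[1,\tau]$. If there is a first gap, take $\tau=1+\alpha$. If not, take $\tau$ as close to $1$ as Section A3.2 requires.

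The functions $u_\tau$ and $\theta_\tau$ are common to both grids, and (A2) gives
$$(H_\tau'-\gamma\tilde H_\tau')(u_\tau)\;\theta_\tau=(\gamma\tilde J_\tau-J_\tau)(u_\tau).$$
If $H_\tau'\equiv\gamma\tilde H_\tau'$, Proposition A3 gives $V^\tau=\tilde V^\tau$. Then $V=\tilde V$ and $S=\tilde S$.

Otherwise $\theta_\tau=\mu(u_\tau)$, with $\mu$ meromorphic on $\{|u|<\tau\}$. We show that this is impossible. As $z\downarrow-1$, the function $u_\tau$ decreases strictly to a point $u_*\in[-1,\tau-2]$, while $\theta_\tau$ stays bounded. So $\mu$ is holomorphic at $u_*$.

If there is a first gap, then $u_\tau'=1+\alpha F'$ is bounded near $-1$. Hence so is $\theta_\tau'$, which contradicts (A3) for the grid $\{1,\tau\}$.

If there is no first gap, apply Section A3.2 to the grid $V\cap[1,\tau]$. Choose $\rho$ so small that $u_\tau(\overline D)$ lies in a disc on which $\mu$ is holomorphic. Then $\theta_\tau=\mu(u_\tau)$ on $\Omega$, so $\theta_\tau'$ is bounded there. By Lemma A2, no gap starts near $1$. Thus $V$ contains an interval $[1,b]$ with $b>1$.

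Lemma A4, applied to $X=u'$, shows that $u_\tau''$ is bounded along $z=-1+i\eta$. Hence so is
$$\theta_\tau''=\mu''(u_\tau)\,(u_\tau')^2+\mu'(u_\tau)\,u_\tau''.$$
This contradicts Lemma A4 applied to $X=\theta$. ∎

## A6 Infinite depth limits

### A6.1 Proof of Theorem 3

By Proposition 1, statement 1 implies statements 2 and 3, with uniform convergence.

Conversely, the $S_L$ are closed subsets of a fixed compact interval, so they are relatively compact in the Hausdorff metric. If $Q_L$ converges pointwise, all subsequential limits $S$ have the same kernel $Q_S$. By Theorem 1 they coincide, so $S_L$ converges. For $\Theta_L$, use Theorem 2. Every profile is a limit of sets consisting of $0$ and $L$ positive numbers, and each such set is an $S_L$.

For the equivalence of statements 2 and 4, it suffices to show that
$$\sup_L\mathbb E\big|\hat Q_{L,n}(x,x')-Q_L(x,x')\big|\to0\qquad(n\to\infty).$$
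Estimates of this kind for ReLU without bias are due to Hayou and Yang (2023) and Hayou (2023). We give a short proof in our setting.

Put $Y_l^i=(y_l^i(x),y_l^i(x'))^\top$. In law,
$$Y_l^i=Y_{l-1}^i+\lambda_{l,L}\hat\Psi_{l-1}^{1/2}Z_l^i,\qquad \hat\Psi_l=\sigma_b^2\mathbf 1\mathbf 1^\top+\frac{\sigma_w^2}n\sum_j\phi(Y_l^j)\phi(Y_l^j)^\top,$$
with independent standard Gaussian vectors $Z_l^i$. Replacing $\hat\Psi_l$ by $\Psi(\Sigma_l)$ gives vectors $\bar Y_l^i\sim\mathcal N(0,\Sigma_l)$, independent across $i$. Let $\bar\Psi_l$ be the matrix $\hat\Psi_l$ computed from the $\bar Y_l^j$, and let $\Delta_l=\mathbb E\|Y_l^1-\bar Y_l^1\|^2$.

Araki and Yamagami (1981) proved that $\|(MM^\top)^{1/2}-(NN^\top)^{1/2}\|_F\le\sqrt2\|M-N\|_F$. This gives $\mathbb E\|\hat\Psi_l^{1/2}-\bar\Psi_l^{1/2}\|_F^2\le C\Delta_l$. The matrix square root is $\frac12$-Hölder, so a variance bound gives $\mathbb E\|\bar\Psi_l^{1/2}-\Psi(\Sigma_l)^{1/2}\|_F^2\le Cn^{-1/2}$. Hence
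$$\Delta_l\le\Delta_{l-1}+C\lambda_{l,L}^2(\Delta_{l-1}+n^{-1/2}),\qquad \Delta_0=0 .$$
By stability, $\Delta_L\le Cn^{-1/2}$ uniformly in $L$. The Cauchy–Schwarz inequality and the independence of the $\bar Y_L^i$ then give $\mathbb E|\hat Q_{L,n}-Q_L|\le Cn^{-1/4}$. ∎

### A6.2 Proof of Corollary 1

The relevant profiles are the closed subsets of $[0,1]$ containing $0$ and $1$. With the Hausdorff metric, they form a Hilbert cube (Schori and West, 1975; Curtis and Schori, 1978). On this compact space, $S\mapsto Q_S$ and $S\mapsto\Theta_S$ are continuous and injective. They are therefore homeomorphisms onto their images. ∎

### A6.3 Proof of Corollary 2

Regression with $Q_S$ and ridge $\sigma^2$ is the posterior mean, the almost surely unique minimizer of the expected squared error. Suppose that $Q_{\tilde S}$ with ridge $\tilde\sigma^2>0$ has the same error. Then the two linear predictors have the same weights for almost all inputs, and by continuity for all inputs in $K$.

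Take all training inputs equal to $x'$. This gives
$$\frac{Q_S(x,x')}{NQ_S(x',x')+\sigma^2}=\frac{Q_{\tilde S}(x,x')}{NQ_{\tilde S}(x',x')+\tilde\sigma^2}.$$
So $Q_S(x,x')=\gamma(x')Q_{\tilde S}(x,x')$ for a positive function $\gamma$. Both kernels are symmetric and positive near the diagonal, so $\gamma$ is locally constant. It is therefore constant on a closed ball in $K$, or on the sphere. Theorem 1 gives $S=\tilde S$. ∎

## A7 Proof of Proposition 2

On the sphere, the two kernels are $\frac{\sigma_w^2}du_T(x\cdot x')$ and $\frac{\sigma_w^2}d\theta_T(x\cdot x')$, with $T\le e^{\sigma_w^2/2}$. Apply (P2) to (A1). Since $|F|,|F'|\le1$ on the unit disc, $u_T$ and $\theta_T$ are bounded there by a constant $C$. Since $F$ is Lipschitz and $F'$ is $\frac12$-Hölder on $[-1,1]$, they are also $\frac12$-Hölder on $[-1,1]$. These bounds do not depend on $L$ or on the ordering.

Let $\delta>0$ be small. Cover $[-1+\delta^2,1-\delta^2]$ by $O(\log\frac1\delta)$ intervals of the form $\{x+(1-|x|)s:|s|\le\frac12\}$. By Cauchy's estimate, the Taylor coefficients in $s$ are bounded by $C$. On each interval, record the first $O(\log\frac1\delta)$ coefficients of both functions, rounded to multiples of $\delta$.

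There are at most $\exp(C\log^3\frac1\delta)$ possible records. Two orderings with the same record have kernels within $C\delta$ on the covered set, and by Hölder continuity on all of $[-1,1]$.

The number of orderings is $\binom L{L/2}\ge2^{L/2}$. For $\delta=\exp(-c'L^{1/3})$ with $c'$ small, two of them must share a record. Their profiles are distinct subsets of $\frac2{3L}\mathbb Z\cap[0,1]$, both containing $0$ and $1$, with gaps of at most two lattice steps. Their Hausdorff distance is therefore $\frac2{3L}$. Any $c<c'$ gives the claim for large $L$. ∎
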